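# The maximal simplicity of generic core arrays of every format in N-way PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The core array of a Tucker model can be transformed by a nonsingular matrix in each mode without loss of fit. The largest number of zeros obtainable in this way has been known only for special formats. For every $N\ge 3$ and every format $(n_1,\dots,n_N)$, we determine by a short recursion the least number $w$ of nonzero entries to which a generic complex core can be reduced. An algorithm constructs an optimal pattern. For real cores and real transformations, $w$ is almost surely a lower bound, and it is attained on an open set. The real minimum almost surely exceeds $w$ by at most $2\sum n_i$. An excess of linear size occurs with positive probability in the formats $(2,J,J)$ with $J$ even. The excess is almost surely zero when the recursion ends in a format with one mode at least as long as the product of the others. It is also almost surely zero in the formats $(I,J,J)$ with $J$ odd and $3\le I\le (J+3)/2$. In particular, almost every real $3\times3\times3$ core can be given 18 zeros and no more.

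*Keywords:* N-way principal component analysis; Tucker3 model; Core array; Maximal simplicity; Oblique rotation; Typical weight; Castling

## 1. Introduction

In N-way PCA, a data array is approximated by $(A_1\otimes\cdots\otimes A_N)\,\mathrm{vec}\,C$, where $C$ is a core array of format $\mathbf n=(n_1,\dots,n_N)$. For nonsingular $g_1,\dots,g_N$, the fit is unchanged if each $A_i$ is replaced by $A_ig_i^{-1}$ and $C$ by the array $g\cdot C$ defined by

$$\mathrm{vec}(g\cdot C)=(g_1\otimes\cdots\otimes g_N)\,\mathrm{vec}\,C. \tag{1}$$

Andersson and Henrion (1999) use this freedom, with orthogonal $g_i$, to concentrate the core in a few entries. They measure success against a core with one nonzero entry, and note that this ideal is generally unattainable. This leaves the question of how simple a core can actually be made. The answer matters for interpretation, since zeros that can be produced in any array say nothing about the data.

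For unitary transformations, Carteret et al. (2000) obtain $\frac12\sum n_i(n_i-1)$ zeros whenever no mode is longer than the product of the others. Their construction also works for real orthogonal transformations.

For the oblique transformations (1), the question is known as the problem of *maximal simplicity*. Kiers (1998) approached it numerically. Closed forms were found by Murakami et al. (1998) for the formats $(I,J,IJ-1)$, and by ten Berge and Kiers (1999) for arrays with two slices. Rocci and ten Berge (2002) treated $(2,J,J)$, introduced complementary arrays, and proved the earlier cases of extreme simplicity to be optimal. Tendeiro et al. (2009) considered symmetric slices, and ten Berge (2004, 2011) surveys the subject. We know of no solution for general formats.

Call the least number of nonzero entries of $g\cdot C$ the *weight* of $C$. Let $n_1\le\dots\le n_N$, and put

$$M=n_1\cdots n_{N-1},\qquad \Delta(\mathbf n)=\prod_i n_i-\sum_i n_i(n_i-1).$$

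Define a symmetric function of the format by

$$w(\mathbf n)=\begin{cases}M& \text{if } n_N\ge M,\\ \Delta(\mathbf n)&\text{if } n_N\le M/2,\\ w(n_1,\dots,n_{N-1},M-n_N)+2n_N-M&\text{otherwise.}\end{cases}\tag{2}$$

Theorem 1 shows that, for all $N\ge3$ and all formats, $w(\mathbf n)$ is the weight of a generic complex array. It is also the smallest weight that real arrays have with positive probability. Theorem 2 shows that almost every real array has weight at most $w(\mathbf n)+2\sum n_i$, and that a linear term cannot be avoided in general. Theorems 1 and 3 give two infinite classes of formats in which the real weight equals $w(\mathbf n)$ almost surely. We do not determine the largest real weight of positive probability in every format.

Several of our tools are classical. The Jacobian test for canonical forms goes back to Lasker and Wakeford (see Ehrenborg and Rota, 1993). It has been applied to removable monomials of symmetric tensors (Fan and Losonczy, 1996) and to generic subrank (Pielasa et al., 2024). For cubical formats, it gives the value $\Delta$ at once. The complementary arrays of Rocci and ten Berge are the castling transforms of Sato and Kimura (1977), and the case distinction in (2) is the one used by Bryan et al. (2018) for dimensions of quotient spaces.

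Taking complements does not by itself solve the problem, because a subspace with a sparse basis need not have a comparably sparse complement. We construct optimal test arrays whose sparsity can be carried through arbitrarily many complements in changing modes.

## 2. Criteria for maximal simplicity

Throughout, $N\ge3$, and modes of size one are allowed. Let $\Omega=[n_1]\times\dots\times[n_N]$, where $[n]=\{1,\dots,n\}$. Let $V$ be the space of arrays and $G$ the group of transformations (1), both real or both complex. For a *pattern* $S\subset\Omega$, let $V_S$ consist of the arrays vanishing outside $S$. "Generic" means outside a proper algebraic subset, and "almost every" refers to Lebesgue measure.

Two index tuples are *adjacent* if they differ in exactly one place. A nonzero entry is *isolated* if all adjacent entries vanish.

A format is *tall* in the first case of (2) and *balanced* in the second. In the third case, replacing $n_N$ by $M-n_N$ is a *reduction step*. Repeated steps lead to a tall or a balanced format, and we say that $\mathbf n$ is of *tall type* or of *balanced type* accordingly. For three modes $I,J,K\ge2$, balanced type is equivalent to $I^2+J^2+K^2\le IJK+4$ (Bryan et al., 2018, Theorem 1.2 and Proposition 5.3). Our proofs do not use this description.

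Write $M_i=\prod_{j\ne i}n_j$. A format with at most two modes longer than one is tall. After a step in mode $m$ we have $n_m<M_m/2$, so consecutive steps are in different modes.

A step lowers $\Delta$ by $2n_N-M$. Hence $e=w-\Delta$ is unchanged by reduction. For balanced type, $e=0$. For a tall format with $r=n_N-M$,

$$e=M-\Delta=\sum_{i<N}n_i(n_i-1)+r(r-1)+rM. \tag{3}$$

Let $\mathfrak g$ be the space of tuples $X=(X_1,\dots,X_N)$ of $n_i\times n_i$ matrices, and $\mathfrak t$ the subspace of diagonal tuples. The derivative of (1) at the identity is $X\cdot C$, the sum over $i$ of the arrays obtained by applying $X_i$ in mode $i$. If $C$ has support $S$, put

$$\mathfrak h(C)=\{X: X\cdot C=0\},\qquad \mathfrak k(C)=\{X:X\cdot C\in V_S\}.$$

Then $\mathfrak t\subset\mathfrak k(C)$. The *defect* of $C$ is

$$\varepsilon(C)=\dim\mathfrak k(C)-\dim\mathfrak t.$$

Thus the map $\mathfrak g\to V/V_S$, $X\mapsto X\cdot C$, has rank $\sum n_i(n_i-1)-\varepsilon(C)$. Our aim is to construct arrays of defect $e$.

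## 3. An algorithm for maximally simple core patterns

### 3.1. Complementary arrays

Unfold $C$ in mode $m$ into an $n_m\times M_m$ matrix. Its rows are the *slices*, and its columns are indexed by the *positions* $\Omega_m=\prod_{i\neq m}[n_i]$.

The array is in *echelon form* in mode $m$ if this matrix is $[\,\mathrm{Id}\mid A\,]$ up to the order of the columns. Let $P$ be the set of *pivot* positions, which carry the identity matrix, and let $Q=\Omega_m\setminus P$. We index $A$ by $P\times Q$. The *complement* of $C$ is

$$C^*=[\,-A^{T}\mid \mathrm{Id}\,].$$

It has $M_m-n_m$ slices, indexed by $Q$.

A position $q\in Q$ is *clean* if $A_{pq}=0$ for every pivot $p$ adjacent to $q$. A *hyperplane* of $\Omega_m$ is obtained by fixing one coordinate. We call $C$ *prepared in mode $m$* if it is in echelon form in that mode and every hyperplane of $\Omega_m$ contains a clean position.

### 3.2. Starting arrays

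Number the modes so that $n_1\le\dots\le n_N$. For a tall format, the starting array has the $M$ unit vectors as its first slices in mode $N$. Its other slices are zero.

For the remaining formats, put

$$I=n_{N-2},\quad J=n_{N-1},\quad K=n_N,\quad D=\sum_{i<N}(n_i-1).$$

Call the format *regular* if $I\ge2$ and $K+D\le M$.

Balanced formats are regular. Indeed, they have $I\ge2$, and $D\le M/2$. For two factors $a,b\geq 2$, the latter inequality reads $(a-2)(b-2)\ge0$, and it is preserved when further factors are included.

For a regular format, let $\Omega'=[n_1]\times\dots\times[n_{N-2}]$ and $M'=|\Omega'|$. Positions in mode $N$ are pairs $(u,j)\in\Omega'\times[J]$. For $j\le I$, define

$$\varphi(j)=(\min(j,n_1),\dots,\min(j,n_{N-2})).$$

These points are distinct, and they meet every hyperplane of $\Omega'$. Put

$$\ell_j=e_{\varphi(j)}\quad(j\le I),\qquad \ell_j=e_{\varphi(1)}+j\,e_{\varphi(2)}\quad(I<j\le J).$$

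No two of these vectors are proportional. The first $J$ slices in mode $N$ are $c_j=\ell_j\otimes e_j$. Their pivots are $p_j=(\varphi(j),j)$ for $j\le I$, and $p_j=(\varphi(1),j)$ for $j>I$.

If the format was reached by a reduction step in mode $N$, let

$$Q_0=\{(\psi(j),j):j\le J\}.$$

Here $\psi(j)=\varphi(j+1)$ for $j<I$, $\psi(I)=\varphi(1)$, and $\psi(j)\notin\{\varphi(1),\varphi(2)\}$ for $j>I$. Otherwise let $Q_0$ be empty.

Let $E$ be the space of real slices vanishing at $p_1,\dots,p_J$ and on $Q_0$. Choose a generic subspace $R\subset E$ of dimension $K-J$. The slices $c_{J+1},\dots,c_K$ are an echelon basis of $R$ whose pivots avoid the positions $(\varphi(2),j)$, $j>I$. Lemma 4 shows that these choices are possible.

### 3.3. Construction of the pattern

**Algorithm 1.**

1. Apply reduction steps to $\mathbf n$ until the format is tall or regular.
2. Form the starting array of that format.
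3. Undo the steps in reverse order, each time taking the complement in the mode concerned, with the pivots given by Lemmas 3 and 4. Call the result $C$ and its support $S$.
4. Add as few entries to $S$ as possible to obtain a pattern $S'$ with $\mathfrak g\cdot C+V_{S'}=V$.

The last step is a selection of linearly independent rows of a matrix. The output $S'$ depends on the format, and no data enter its construction.

## 4. Application to small cores

Consider the format $(3,3,7)$. One step leads to the regular format $(3,3,2)$. The starting array has slices $\mathrm{diag}(1,0,1)$ and $\mathrm{diag}(0,1,3)$ in its shortest mode. The complement consists of the six off-diagonal unit matrices and $\mathrm{diag}(-1,-3,1)$. It has $9=w(3,3,7)$ nonzero entries, and step 4 adds nothing.

For $(4,4,4)$, the format simulated by Andersson and Henrion, the starting array is the unit diagonal array. The resulting pattern omits the 36 entries adjacent to the diagonal. Ribot et al. (2025) studied this pattern under orthogonal transformations, where it is a restriction on the array.

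Some further values follow. The last column refers to the results proved below.

| Format | Entries | $w$ | Real weight almost surely equal to $w$? |
|---|---|---|---|
| $(2,3,4)$ | 24 | 6 | yes (Theorem 1) |
| $(2,4,4)$ | 32 | 6 | no (Theorem 2) |
| $(3,3,3)$ | 27 | 9 | yes (Theorem 3) |
| $(3,3,4)$ | 36 | 12 | not decided here |
| $(3,3,5)$ | 45 | 13 | not decided here |
| $(3,3,8)$ | 72 | 10 | yes (Theorem 1) |
| $(4,4,4)$ | 64 | 28 | not decided here |
| $(4,5,5)$ | 100 | 48 | yes (Theorem 3) |

The value for $(3,3,8)$ agrees with Murakami et al. (1998).

These numbers give an exact threshold for constrained Tucker models. Every pattern with fewer than $w$ free entries is a true restriction for almost every core. Some pattern with $w$ free entries can be reached, with positive probability, by transformation alone.

## 5. Optimality of the algorithm

We first relate the defect to the weight. A tuple $X$ is called nilpotent if every $X_i$ is nilpotent.

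**Lemma 1.** *For any real array $C$, step 4 gives $|S'|=\Delta+\varepsilon(C)$. Generic complex arrays, and a nonempty open set of real arrays, can be transformed into $V_{S'}$. If $\varepsilon(C)=0$, then $\mathfrak h(C')$ contains no nonzero nilpotent tuple for generic $C'$.*

**Proof.** The image of $\mathfrak g$ in $V/V_S$ has a complement spanned by coordinate vectors. Its dimension is $|\Omega|-|S|-\sum n_i(n_i-1)+\varepsilon(C)$, which gives the size of $S'$.

The map $G\times V_{S'}\to V$ has surjective derivative at $(\mathrm{id},C)$. Its image therefore has interior points. Over $\mathbb C$ the image is constructible, so it contains all generic arrays.

Suppose $\varepsilon(C)=0$. For generic $C'\in V_{S'}$, the map $\mathfrak g\to V/V_{S'}$, $X\mapsto X\cdot C'$, is still onto. Its kernel contains $\mathfrak t$, and equals $\mathfrak t$ by dimension. Hence $\mathfrak h(C')\subset\mathfrak t$. The transforms of these arrays include all generic arrays, and transformation conjugates $\mathfrak h$. □

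**Lemma 2.** *If $C$ is in echelon form, then $\varepsilon(C^*)=\varepsilon(C)$.*

**Proof.** The unfolding of $X\cdot C$ is $X_mC+CB$, where $B$ is the Kronecker sum of the $X_i^T$, $i\ne m$. Partition $B$ according to $P$ and $Q$.

The pivot columns of $X\cdot C$ respect the support of $C$ exactly when $Y=X_m+B_{PP}+AB_{QP}$ is diagonal. The other columns then equal $YA+\Phi$, where

$$\Phi=B_{PQ}+AB_{QQ}-B_{PP}A-AB_{QP}A.$$

The matrix $YA$ vanishes wherever $A$ does. Therefore

$$\varepsilon(C)=\dim\{(X_i)_{i\ne m}:\ \Phi\text{ vanishes wherever }A\text{ does}\}-\sum_{i\ne m}n_i.$$

For $C^*$, exchange $P$ and $Q$ and replace $A$ by $-A^T$. If we also replace each $X_i$ by $-X_i^T$, then $B$ becomes $-B^T$ and $\Phi$ becomes $-\Phi^T$. The two solution spaces are thus isomorphic. □

The next lemma allows complements to be iterated.

**Lemma 3.** *Let $i\neq m$, and suppose that some third mode has size at least two.*

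*(a) Suppose that $n_m>n_i$, and that for each $a\in[n_i]$ the array $C$ has an isolated entry equal to $1$ with index $a$ in mode $i$. If these entries lie in different slices of mode $m$, then $C$ is prepared in mode $i$.*

*(b) If $C$ is prepared in mode $m$ and $n_m<M_m/2$, then $C^*$ is prepared in mode $i$.*

**Proof.** (a) Use the given entries as pivots in mode $i$. Since they are isolated, $C$ is in echelon form and every non-pivot position is clean. It remains to check that no hyperplane consists of pivots. A hyperplane fixing the index in mode $m$ has at least two positions and at most one pivot. Any other hyperplane has at least $n_m$ positions, and there are only $n_i$ pivots.

(b) For each $a\in[n_i]$, choose a clean position $q$ with $q_i=a$. The entry of $C^*$ in slice $q$ and position $q$ is $1$. The other entries in that position vanish. The other nonzero entries in that slice lie at pivots $p$ with $A_{pq}\ne0$, and none of these is adjacent to $q$. So the chosen entries are isolated, and they lie in different slices of mode $m$. Finally, $M_m-n_m>M_m/2\ge n_i$, so (a) applies to $C^*$. □

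**Lemma 4.** *The starting array in Algorithm 1 is well defined. It has defect $e$ if its format is tall, and defect $0$ if its format is regular. If the last reduction step was in mode $m$, it is prepared in mode $m$.*

**Proof.** *Tall formats.* The starting array has $M$ nonzero entries, and $\mathfrak g\cdot C=V$. Hence $\varepsilon(C)=M-\Delta=e$.

Suppose there was a last step, in mode $m$. Then $m\ne N$, because $n_m<M_m/2$. The preceding format was not tall, so some mode other than $m$ and $N$ has size at least two. It follows that $n_N\ge M\ge2n_m$. All nonzero entries are isolated and lie in different slices of mode $N$. Lemma 3(a) now shows that $C$ is prepared in mode $m$.

*Regular formats: room for the construction.* We claim that $Q_0$ exists and that

$$K+D+|Q_0|\le M\qquad\text{if }K>J. \tag{4}$$

This is just regularity unless the last step was in mode $N$. In that case, the preceding format had largest mode $M-K$ and was not regular. Hence $K<D$.

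Put $D'=D-(J-1)$, so that $D'\le M'-1$. From $J\le K<D$ we get $D'\ge2$ and $M'\ge3$, so $Q_0$ exists. If $K>J$, then $D'\ge3$ and

$$K+D+|Q_0|\le 2D-1+J=3J+2D'-3.$$

Since $M=M'J$, it suffices to prove $(M'-3)J\ge2D'-3$. If $M'\ge D'+2$, this follows from $J\ge2$. If $M'=D'+1$, only one of the first $N-2$ modes is longer than one. Then $J\ge I=D'+1\ge4$, and $(M'-3)J\ge4(D'-2)\ge2D'-3$. This proves (4).

Let $L_0$ be the span of $c_1,\dots,c_J$. Define the following spaces of slices:

- $\mathcal N_0$ is spanned by $e_{\varphi(2)}\otimes e_j$, $j>I$.
- For $1\le j\le I$, $\mathcal N_j$ is spanned by the unit vectors at the positions adjacent to $p_j$.
- For $I<j\le J$, $\mathcal N_j$ is spanned by $e_{\varphi(2)}\otimes e_j$ and by $\ell_j\otimes e_l$, $l\neq j$.

Each has dimension at most $D$. Each also meets $L_0$ trivially. To see this, note that all these spaces are direct sums of subspaces of the layers $\mathbb R^{\Omega'}\otimes e_l$. In layer $l$, the space $L_0$ is spanned by $c_l$. This vector lies in no $\mathcal N_j$, by the definitions and because the $\ell_j$ are pairwise non-proportional.

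Since $L_0\cap E=0$, the space $(L_0+\mathcal N_j)\cap E$ has dimension at most $D$. Also $\dim E=M-J-|Q_0|$. By (4), a generic $R\subset E$ of dimension $K-J$ meets every $L_0+\mathcal N_j$ trivially. Consequently, for $L=L_0+R$,

$$L\cap\mathcal N_j=0\qquad(0\le j\le J). \tag{5}$$

In particular $R\cap\mathcal N_0=0$, so the pivots of $R$ can be chosen as prescribed. The whole array is then in echelon form in mode $N$.

*Regular formats: the defect.* Let $X\in\mathfrak k(C)$. After subtracting an element of $\mathfrak t$, we may assume that all $X_i$ have zero diagonal. We show that $X=0$.

Let $\xi$ be the Kronecker sum of $X_1,\dots,X_{N-1}$. The $k$th slice of $X\cdot C$ is $\xi c_k$ plus an element of $L$, and it vanishes outside the support of $c_k$.

For $j\le I$, this gives $\xi c_j\in L$. Also $\xi c_j\in\mathcal N_j$, so $\xi c_j=0$ by (5). Thus column $\varphi(j)_i$ of $X_i$ vanishes for $i\le N-2$, and column $j$ of $X_{N-1}$ vanishes. Letting $j$ run through $[I]$ gives $X_1=\dots=X_{N-2}=0$.

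For $j>I$, we now have $\xi c_j=\ell_j\otimes X_{N-1}e_j$. For some scalar $\tau$, the vector $\xi c_j-\tau\, e_{\varphi(2)}\otimes e_j$ lies in $L$. It also lies in $\mathcal N_j$, so it vanishes. Hence $X_{N-1}e_j=0$.

We have shown that $\xi=0$. The pivot columns of $X\cdot C$ now show that $X_N$ is diagonal, hence zero.

*Regular formats: preparation.* If $m=N$, all slices vanish on $Q_0$. Its positions are therefore clean, and they meet every hyperplane.

If $m\le N-2$, use the entries $(\varphi(a),a,a)$, $a\le n_m$, as pivots. They are isolated, so all non-pivot positions are clean. A hyperplane fixing the index in mode $N-1$ or $N$ has at least two positions and at most one pivot. Every other hyperplane has at least $JK>n_m$ positions.

If $m=N-1$, then $M'\ge3$. Otherwise $M'=2$, and regularity forces $K=J$, contrary to $n_m<M_m/2$. Use the entries $(p_j,j)$, $j\le J$, as pivots. The only nonzero entry that can be adjacent to $(p_j,j)$ is $(\varphi(2),j,j)$, for $j>I$. So the array is in echelon form in mode $N-1$. Moreover, a position $(u,k)\in\Omega'\times[K]$ is clean unless $k\le J$ and $u$ lies in the support of $\ell_k$. For each $k$ there is a clean $(u,k)$, because $M'\ge3$. For each $u$, one of $(u,1)$ and $(u,2)$ is clean. Thus every hyperplane contains a clean position. □

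We turn to the lower bound.

**Lemma 5.** *Work over $\mathbb R$ or $\mathbb C$, and let $\mathcal O\subset V$ be $G$-invariant. If $\mathcal O\cap(G\cdot V_S)$ has positive measure, then for some $C\in\mathcal O$,*

$$|S|\ge\Delta+\dim\mathfrak h(C)-\dim(\mathfrak h(C)\cap\mathfrak t).$$

**Proof.** By Sard's theorem, the set contains a regular value $g\cdot C$ of the map $G\times V_S\to V$, with $C\in V_S$. Then $C\in\mathcal O$, and the map $\mathfrak g\to V/V_S$, $X\mapsto X\cdot C$, is onto. Its kernel contains $\mathfrak t+\mathfrak h(C)$. Comparing dimensions gives the claim. □

**Theorem 1.** *Let $N\ge3$, and let $\mathbf n$ be any format.*

*(i) A generic complex array has weight $w(\mathbf n)$. It can be transformed into the pattern returned by Algorithm 1, which has $w(\mathbf n)$ entries.*

*(ii) Almost every real array has real weight at least $w(\mathbf n)$. Equality holds on a nonempty open set.*

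*(iii) If $\mathbf n$ is of tall type, equality holds for almost every real array.*

**Proof.** By Lemma 4, the first complement in step 3 can be formed. Each format that we return to is not tall, and so has at least three modes longer than one. Lemma 3(b) therefore prepares the array for the next complement. By Lemmas 2 and 4, the final array has defect $0$ or $e$, and $e\geq 0$. Lemma 1 gives $|S'|\le w(\mathbf n)$, with $S'$ attainable for generic complex arrays and on an open set of real ones.

For balanced type, Lemma 5 shows that almost every complex array has weight at least $\Delta=w$.

Consider next a tall format. Over either field, the arrays whose unfolding in mode $N$ has rank $M$ form one orbit, whose complement has measure zero. In the stabilizer $H$ of the starting array, $g_1,\dots,g_{N-1}$ are arbitrary. The matrix $g_N$ is block upper triangular, with its first diagonal block determined by the other $g_i$. Thus $H$ is a semidirect product of $\prod_{i<N}GL(n_i)\times GL(r)$ and a vector group of dimension $rM$. Over $\mathbb C$, formula (3) gives

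$$\dim H-\operatorname{rank}H=e,$$

where the rank is the dimension of a maximal torus.

The existence of such an orbit and the isomorphism type of $H$ are preserved when a reduction step is undone. We recall the argument of Sato and Kimura (1977). An array with independent slices in mode $m$ is determined, up to $GL(n_m)$, by the span $L$ of its slices. Its stabilizer is isomorphic to the stabilizer of $L$ in $\prod_{i\ne m}GL(n_i)$. The diffeomorphism $L\mapsto L^\perp$ between the two Grassmannians carries the action of $(g_i)$ to that of $(g_i^{-T})$. This proves the assertion over both fields.

For tall type, apply Lemma 5 to the complex orbit just found. The space $\mathfrak h(C)\cap\mathfrak t$ is the Lie algebra of a torus in the stabilizer, so its dimension is at most $\operatorname{rank}H$. Almost every complex array therefore has weight at least $\Delta+e=w$.

For either type, the complex arrays of weight less than $w$ form a constructible set of measure zero. This set lies in a proper algebraic subset, whose real points form a closed set of measure zero. Real weight is at least complex weight, so (i) and (ii) follow. For (iii), the weight is constant on the real orbit of full measure, and this orbit meets the open set in (ii). □

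For balanced type the algorithm stops at a regular format, so Lemmas 1, 2 and 4 also give the following fact. It can alternatively be read off from the known generic stabilizers (see Bryan et al., 2018).

**Corollary 1.** *For a format of balanced type and almost every real $C$, the space $\mathfrak h(C)$ contains no nonzero nilpotent tuple.*

## 6. Almost sure simplicity of real cores

The equations for an optimal transformation need not have real solutions. We now show that this costs only a linear number of zeros. The next proof adapts Belitskiĭ's reduction (see Sergeichuk, 2000), with companion matrices in place of eigenvalues.

**Lemma 6.** *Let $A_1,\dots,A_m$ be real $J\times K$ matrices. Suppose that no nonzero pair $(g,h)$ of nilpotent matrices satisfies $gA_s=A_sh$ for all $s$. Then, for suitable real nonsingular $g$ and $h$, the matrices $gA_sh^{-1}$ together have at least*

$$J(J-1)+K(K-1)-(J-1)$$

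*zero entries.*

**Proof.** We transform the matrices successively, while maintaining the following data.

- The rows and the columns are divided into consecutive strips. The strips are grouped into classes, and all strips in one class have the same size.
- There is an algebra $\Lambda=\Sigma\oplus\mathcal R$ of pairs $(g,h)$. Here $\Sigma$ consists of all block diagonal pairs with equal blocks on strips of the same class. The ideal $\mathcal R$ consists of strictly block upper triangular pairs.
- Some blocks of the $A_s$ are *finished*. Within each $A_s$, this set is closed under moving down or left. For every $(g,h)\in\Lambda$, the matrices $\delta_s(g,h)=gA_s-A_sh$ vanish on the finished blocks.

The values of $\delta_s$ on finished blocks depend only on finished entries. Units of $\Lambda$ leave these entries unchanged, because $gA_sh^{-1}-A_s=\delta_s(g,h)h^{-1}$.

Let $\rho$ be the sum of the strip sizes, counting each class once. Initially there is one row strip and one column strip, in different classes. Also $\mathcal R=0$ and no block is finished. So $\dim\Lambda-\rho=J(J-1)+K(K-1)$.

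Choose an unfinished block $B$ of some $A_s$, in row strip $\alpha$ and column strip $\beta$, such that all other blocks below and to the left of it are finished. For $x\in\mathcal R$, let $\theta(x)$ be the block $(\alpha,\beta)$ of $\delta_s(x)$. It depends only on finished entries. The identity

$$\delta_s(gg',hh')=g\,\delta_s(g',h')+\delta_s(g,h)\,h'$$

gives, for $\sigma\in\Sigma$ and $x,x'\in\mathcal R$,

$$\theta(\sigma x)=\sigma_\alpha\theta(x),\qquad \theta(x\sigma)=\theta(x)\sigma_\beta,\qquad\theta(xx')=0.$$

The image of $\theta$ is thus closed under left and right multiplication by all square matrices of the appropriate sizes. So $\theta$ is onto or zero. We finish $B$ in one of three ways.

*(a) The map $\theta$ is onto.* The unit $1+x$ changes $B$ to $B+\theta(x)$, so we can make $B$ zero. Replace $\mathcal R$ by $\ker\theta$. The decrease of $\dim\Lambda-\rho$ equals the number of zeros obtained.

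*(b) The map $\theta$ is zero, and $\alpha,\beta$ lie in different classes, of sizes $b,c$.* Use $\Sigma$ to bring $B$ to the form $\left(\begin{smallmatrix}0&\mathrm{Id}_r\\0&0\end{smallmatrix}\right)$. Restrict $\Sigma$ by the condition $\sigma_\alpha B=B\sigma_\beta$. This makes $\sigma_\alpha$ and $\sigma_\beta$ block upper triangular, with one common diagonal block of size $r$. Split all strips of the two classes accordingly, put the pieces carrying the common block into one class, and add the off-diagonal parts to $\mathcal R$.

Then $\dim\Lambda$ falls by $r(b+c-r)\le bc$, and $\rho$ falls by $r$. The block has $bc-r$ zeros, which is at least the decrease of $\dim\Lambda-\rho$.

*(c) The map $\theta$ is zero, and $\alpha,\beta$ lie in one class, of size $d$.* Use $\Sigma$ to bring $B$ to rational canonical form, which has at least $(d-1)^2$ zeros. Restrict $\Sigma$ to scalar matrices on this class. Split its strips into strips of size one, all in one class.

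Then $\dim\Lambda-\rho$ falls by $d^2-d$. This exceeds the number of zeros obtained by at most $d-1$.

The steps (c) with $d\ge2$ involve disjoint sets of rows. Their total shortfall is therefore at most $J-1$.

When all blocks are finished, every pair in $\Lambda$ satisfies $gA_s=A_sh$ for all $s$. By hypothesis, $\mathcal R=0$ and all classes have size one. So $\dim\Lambda-\rho=0$, and summing over the steps proves the lemma. □

**Theorem 2.** *For every format with $N\ge3$ and $n_1\le\dots\le n_N$, almost every real array has real weight at most*

$$w(\mathbf n)+2n_N+\sum_{i<N}(n_i-1).$$

*For the format $(2,J,J)$ with $J$ even, the real weight is at least $w+J/2$ with positive probability.*

**Proof.** By Theorem 1(iii), we may assume balanced type. Put $J=n_{N-1}$ and $K=n_N$.

Start with $m_1=\dots=m_{N-2}=1$. Increase these numbers one unit at a time, keeping $m_i\le n_i$, until $\prod m_i\ge2K/J$ or all $m_i=n_i$. Before the last increase, $\sum(m_i-1)\le\prod m_i-1<2K/J-1$. Hence at the end

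$$\sum_{i\le N-2}(m_i-1)<2K/J. \tag{6}$$

The leading subarray of format $(m_1,\dots,m_{N-2},J,K)$ is either balanced or the whole array. By Corollary 1, its $J\times K$ matrices almost surely satisfy the hypothesis of Lemma 6. Indeed, a pair $(g,h)$ violating it gives the nilpotent tuple $(0,\dots,0,g,-h^T)$. Apply the transformation of Lemma 6 in the last two modes.

For $i\le N-2$, let $F_i$ be the $n_i\times JK$ matrix obtained by fixing the index $1$ in all other modes up to $N-2$. It has rank $n_i$ almost surely. An echelon basis of its row space consists of vectors with at least $n_i-1$ zeros each. Complete the first $m_i$ rows of $F_i$ to a basis, using $n_i-m_i$ of these vectors.

The corresponding transformation in mode $i$ fixes the first $m_i$ slices. It therefore changes neither the leading subarray nor any other $F_l$. It creates $(n_i-m_i)(n_i-1)$ zeros outside the subarray, and these sets of zeros are disjoint for different $i$.

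Altogether, the number of zeros falls short of $\sum n_i(n_i-1)$ by at most

$$J-1+\sum_{i\le N-2}m_i(n_i-1)=\sum_{i<N}(n_i-1)+\sum_{i\le N-2}(m_i-1)(n_i-1).$$

By (6), the last sum is less than $2K$. This proves the upper bound.

For the second claim, let $\mathcal O$ consist of the real pairs $(A_1,A_2)$ for which $\det(xA_1+yA_2)$ has $J$ distinct non-real roots. This set is nonempty, open and invariant. Each member is equivalent to a pair $(\mathrm{Id},B)$, where $B$ is block diagonal with blocks $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$.

The matrices $g$ with skew-symmetric $2\times2$ diagonal blocks, and zeros elsewhere, commute with $B$. The tuples $(0,g,-g^T)$ thus form a subspace of $\mathfrak h$ of dimension $J/2$. No nonzero member has only real eigenvalues, so every conjugate of this subspace meets $\mathfrak t$ trivially. By Lemma 5, almost every member of $\mathcal O$ has weight at least $\Delta+J/2=w+J/2$. □

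In a further class of formats, a topological argument removes the loss entirely.

**Theorem 3.** *Let $J$ be odd and $3\le I\le(J+3)/2$. Almost every real array of format $(I,J,J)$ has real weight exactly*

$$w=IJ^2-2J(J-1)-I(I-1).$$

**Proof.** Regard the array as $I$ square slices $A_1,\dots,A_I$. We first obtain half of the required zeros for every real array, and then the other half almost surely.

*Choice of two slices.* Put $f(x)=\det\sum x_kA_k$ and $r=2I-3\le J$. Let $\mathcal F$ be the manifold of ordered pairs of orthogonal lines in $\mathbb R^I$. It has dimension $r$. Let $a$ and $b$ be the first Stiefel–Whitney classes of its two tautological line bundles (Milnor and Stasheff, 1974).

The coefficient of $t^j$ in $f(x+ty)$ has degree $J-j$ in $x$ and degree $j$ in $y$. It is therefore a section of a line bundle on $\mathcal F$. Since $J$ is odd, this bundle has class $a$ for even $j$ and class $b$ for odd $j$. The sum of the bundles for $j=0,\dots,r-1$ has top class $a^{I-1}b^{I-2}$.

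This class is nonzero. Indeed, $\mathcal F$ is an $\mathbb{RP}^{I-2}$-bundle over $\mathbb{RP}^{I-1}$, the class $a^{I-1}$ is the top class of the base, and $b^{I-2}$ restricts to the top class of the fibre. The $r$ coefficients consequently have a common zero. After a transformation of the slices, $t^r$ divides $\det(A_1+tA_2)$.

*Deflation.* Suppose that $t^\nu$ divides the determinant of an $s\times s$ pencil $A+tB$, where $1\le\nu\le s$. Choose a first basis vector $v\in\ker A$, and let $\Pi(t)$ consist of the other columns of the pencil.

There is a vector $d\ne0$ such that $Bv\in\mathbb Rd$ and $t^{\nu-1}$ divides $\det[\,d\mid\Pi(t)\,]$. If $Bv\neq0$, take $d=Bv$. Otherwise the divisibility imposes only $\nu-1<s$ linear conditions on $d$.

Take $d$ as first basis vector of the target space. The first column of $A$ is then zero, and that of $B$ vanishes below the diagonal. The remaining pencil has determinant divisible by $t^{\nu-1}$. By transposition, we can treat the last row in the same way.

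Deflate $I$ columns and $I-3$ rows of $A_1+tA_2$. The pencil becomes block upper triangular, with diagonal blocks of sizes $I$, $s=J-r$ and $I-3$. In the two outer blocks, $A_1$ is strictly upper triangular and $A_2$ is upper triangular.

*The other slices.* By elimination among $A_3,\dots,A_I$, make the last $I-k$ entries in the first column of $A_k$ vanish, for $k=3,\dots,I$.

If $s>0$, let $A',B'$ be the middle blocks of $A_1,A_2$. Let $z$ be the part of the first column of $A_3$ in the middle rows. We construct complete flags $(U_j)$ and $(W_j)$ in $\mathbb R^s$ such that

$$z\in W_1,\qquad A'U_j\subset W_j,\qquad B'U_j\subset W_{j+1},$$

where $W_{s+1}=W_s$. Start with any line $W_1$ containing $z$. Given $U_{j-1}$ and $W_j$, extend $U_{j-1}$ to a $j$-dimensional subspace $U_j$ of the preimage of $W_j$ under $A'$. Then choose $W_{j+1}\supset W_j+B'U_j$.

In adapted bases, $A'$ is upper triangular, $B'$ is upper Hessenberg, and the last $s-1$ entries of $z$ vanish. The $s-1$ zeros missing below the diagonal of $A_2$ are thus made up in $A_3$. For every $s\geq0$, we have obtained a set $Z$ of zero entries with

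$$|Z|=J(J-1)+(2I-3)+\sum_{k=3}^I(I-k)=J(J-1)+\tfrac12I(I-1).$$

This set is closed under moving down, left, or to an earlier slice.

*Triangular elimination.* The last step is the usual parametrization of unipotent orbits (Pukánszky, 1967). Let $\Gamma$ be the unipotent group generated by adding multiples of rows to higher rows, of columns to later columns, and of slices to later slices. It has dimension $|Z|$ and preserves the zeros in $Z$. Order the entries so that $\Gamma$ changes each one by a linear combination of earlier entries.

Go through the entries in this order. The subgroup fixing all earlier entries of the current array is an algebraic unipotent group, hence connected. It translates the present entry through a homomorphism to $\mathbb R$, whose image is $0$ or $\mathbb R$. In the second case, make the entry zero. The dimension of the subgroup then falls by one. This case does not occur at entries of $Z$.

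The final subgroup stabilizes the array. Since the format is balanced, Corollary 1 shows that it almost surely has dimension zero. We have therefore created $|Z|$ further zeros, for a total of $2J(J-1)+I(I-1)$. Theorem 1(ii) shows that almost surely no more are possible. □
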